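\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\up}{\underline{p}}
\newcommand{\uq}{\underline{q}}
\newcommand{\uv}{\underline{v}}
\newcommand{\ua}{\underline{a}}
\newcommand{\KL}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Refine}{\operatorname{Refine}}
\newcommand{\Root}{\operatorname{Root}}
\newcommand{\Peak}{\operatorname{Peak}}

\title{The Optimal Cost of Computing UCB and Related Indices\\ for Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CKP} reduced the index of the MDP-UCB algorithm to two non-linear equations, and the index of the MDP-DMED algorithm to one. Each evaluation of such an equation is a sum over the state space. We determine how many sums are needed to reach accuracy $\varepsilon$. For MDP-DMED, $2\log_2\ln(1/\varepsilon)+O(1)$ sums suffice. The same number suffices for MDP-UCB unless the index is very close to the largest state value, and $2.89\log_2\ln(1/\varepsilon)+O(1)$ sums suffice without exception. The constants are absolute: they do not depend on the number of states, the transition probabilities, the state values or the confidence radius. Conversely, for either index every deterministic method needs $2\log_2\ln(1/\varepsilon)-O(1)$ sums in the worst case, even if it may evaluate arbitrary, adaptively chosen linear functionals of the transition probabilities.
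\end{abstract}

\section{Introduction}
In every round, and for every available action, the MDP-UCB algorithm of \citet{BK} maximizes a linear function over a Kullback--Leibler ball of probability vectors on the state space $S$. \citet[Theorems 2 and 4]{CKP} showed that this index is determined by two equations in two unknowns, and that the related MDP-DMED index is determined by a single equation. These equations involve sums over $S$, so the cost of an index is decided by how often they have to be evaluated. Bisection needs order $\ln(1/\varepsilon)$ evaluations for accuracy $\varepsilon$. Newton's method is eventually faster, but the guarantees known to us depend on the instance.

In this paper we compute both indices with $O(\ln\ln(1/\varepsilon))$ sums, uniformly over all instances, and we show that no reformulation can improve this order. More precisely, the optimal number of sums is
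\[
2\log_2\ln(1/\varepsilon)+O(1).
\]
For MDP-DMED this holds without restriction. For MDP-UCB it holds when the index is not very close to the largest state value. If such instances are included, our upper and lower bounds on the leading term differ by a factor below $1.45$.

\subsection{Related Work}
That each index reduces to a problem in one variable is known, and we do not claim it. For the UCB index see \citet{NE}, \citet{FCG} and \citet[Theorem 3.3]{AM}. For the DMED index see \citet{HT}. \citet{NE} solve the scalar problem by bisection, and \citet{FCG} use Newton's method. \citet{AM} list bisection, but not Newton's method, as guaranteed to converge for it. The DMED index is the Burg entropy projection of robust dynamic programming, for which \citet{HPW} give a method whose cost is linear in $|S|$ and logarithmic in $1/\varepsilon$. It is also an empirical log-likelihood ratio, and \citet{Owen} uses self-concordance to obtain guarantees for damped Newton steps in that setting.

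Our algorithms use classical tools. Following a bisection on a logarithmic scale by a fast local iteration is the plan of \citet{Ye}, who obtained doubly logarithmic bounds for a class of scalar equations. Golden section search goes back to \citet{Kiefer}. Interpolation with memory has order approaching $2$ for zeros \citep{Traub} and approaching the golden ratio for extrema \citep{Tamir}. We add estimates that make these tools independent of the instance, and a way to decouple the two equations of the UCB index so that each search step uses one sum.

Our lower bound has two predecessors. \citet{Sikorski} proved that bisection is optimal for locating zeros of smooth functions, even against arbitrary adaptive linear observations. The limit of order $2$ per evaluation in local root finding was studied by \citet{BWW} and \citet{KT}. \citet{Colbrook} recently proved the Kung--Traub conjecture by an adversary argument with Wronskians, and his Lemma 3.1 allows a fixed number of arbitrary linear observations. Our adversary has one stage of each kind. The new point is that the two costs \emph{add}, with only a constant loss, on instances of the index problems. This needs bounds that are uniform in the number of observations and perturbations that keep probabilities positive, so we prove both stages in full.

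\subsection{Paper Structure}
Section \ref{sec:form} defines the indices and the measure of cost, and recalls the one-variable formulations. Section \ref{sec:alg} describes the algorithms. Section \ref{sec:main} states the main results, and Section \ref{sec:comp} compares them with earlier guarantees. The theorems are proved in Appendix \ref{app:thm}, using lemmas proved in Appendix \ref{app:lem}.

\section{Formulation}\label{sec:form}
Let $S$ be finite, let $\Theta$ be the set of strictly positive probability vectors on $S$, and let $\KL(\up,\uq)=\sum_x p_x\ln(p_x/q_x)$. Given an estimated transition vector $\up\in\Theta$ and state values $\uv\in\mathbb{R}^S$, MDP-UCB and MDP-DMED require, respectively,
\begin{align*}
C(\up,\uv,\delta)&=\sup_{\uq\in\Theta}\Big\{\sum_x q_xv_x:\ \KL(\up,\uq)\le\delta\Big\},\\
D(\up,\uv,\rho)&=\inf_{\uq\in\Theta}\Big\{\KL(\up,\uq):\ \sum_x q_xv_x\ge\rho\Big\}.
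\end{align*}
Write $V=\max_xv_x$ and $R=V-\min_xv_x$. The cases $R=0$, $\delta\le0$ and $\rho\ge V$ are trivial \citep[Theorems 1 and 3]{CKP}, and we exclude them throughout.

\subsection{The Cost of a Method}
A \emph{sum} is a quantity $\sum_xp_x\psi_x$ with $\underline{\psi}\in\mathbb{R}^S$. A \emph{method} is a deterministic procedure that knows $S$, $\uv$, the accuracy $\varepsilon$, and $\delta$ or $\rho$, and that learns about $\up$ only through sums. Each $\underline{\psi}$ may depend in any way on the earlier answers. This covers any deterministic solver that evaluates the equations of \citet{CKP} or their derivatives. It also covers moment expansions, and any other reformulation in terms of expectations under $\up$.

Arithmetic is exact. When we count operations, $\ln$ and $\exp$ have unit cost. We take $0<\varepsilon\le1/16$ and put
\[
L=\ln(1/\varepsilon),\qquad g=(1+\sqrt5)/2 .
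\]
The constants $K,K_0,K_1,\dots$, and those implied by $O(\cdot)$ without a subscript, are absolute. The unnumbered constant $K$ may change between statements.

\subsection{The Indices in One Variable}\label{sec:one}
We recall the known reductions in the form we need. Let $u_x=(V-v_x)/R\in[0,1]$. For $t>0$ define the two sums
\[
G(t)=\sum_xp_x\ln(t+u_x),\qquad m(t)=\sum_x\frac{p_x}{t+u_x},
\]
and the functions
\[
c(t)=\frac1{m(t)}-t,\qquad \varphi(t)=e^{G(t)-\delta}-t,\qquad f(t)=G(t)+\ln m(t).
\]
A value of $c$ or $\varphi$ costs one sum, and a value of $f$ costs two. The variance of $1/(t+u_x)$ under $\up$ is
\begin{equation}\label{eq:s}
s(t)=\frac12\sum_{x,y}p_xp_y\frac{(u_x-u_y)^2}{(t+u_x)^2(t+u_y)^2}>0 .
\end{equation}
From $G'=m$ and $m'=-s-m^2$ we get
\begin{equation}\label{eq:der}
c'=s/m^2,\qquad f'=-s/m,\qquad \varphi'=e^{f-\delta}-1,\qquad\varphi''=-e^{G-\delta}s .
\end{equation}
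Some but not all of the $u_x$ vanish. Hence $f$ decreases from $\infty$ to $0$, and $c$ increases from $0$ to $\sum_xp_xu_x$. The function $c$ is concave, because a weighted harmonic mean is concave.

By Jensen's inequality, every $\uq\in\Theta$ satisfies
\[
G(t)-\KL(\up,\uq)\le\ln\Big(t+\sum_xq_xu_x\Big).
\]
Equality holds for $q_x=p_x/((t+u_x)m(t))$, which has $\KL(\up,\uq)=f(t)$ and $\sum_xq_xu_x=c(t)$. Therefore, if $t^*$ is the solution of $f(t^*)=\delta$,
\begin{equation}\label{eq:C}
C(\up,\uv,\delta)=V-Rc^*,\qquad c^*=c(t^*)=\varphi(t^*)=\max_{t>0}\varphi(t).
\end{equation}
In the same way, with $w=(V-\rho)/R$ and $H(t)=G(t)-\ln(t+w)$,
\begin{equation}\label{eq:D}
D(\up,\uv,\rho)=\sup_{t>0}H(t),\qquad H'(t)=\frac1{t+c(t)}-\frac1{t+w}.
\end{equation}
The function $H$ increases up to the solution $t^\circ$ of $c(t^\circ)=w$ and decreases after it. If there is no solution, we put $t^\circ=\infty$, and then $D=H(\infty)=0$.

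\section{Algorithms for Computing the Indices}\label{sec:alg}
By decreasing $\varepsilon$ if necessary, we assume that $L$ exceeds a sufficiently large absolute constant. This affects only the $O(1)$ terms in our results.

\subsection{Three Scalar Routines}\label{sec:routines}
The absolute constants $j_0$ and $K_1$ used here are fixed in the proof of Lemma \ref{lem:refine}.

For $d\in\{0,1\}$, the routine $\Refine_d(\Phi,t,j,j')$ takes an approximate zero $t$ of the derivative $\Phi^{(d)}$, with relative error $e^{-j}$, and reduces the error to $e^{-j'}$. It uses only values of $\Phi$. Put
\begin{equation}\label{eq:radii}
n_1=n_2=n_3=1,\qquad n_{k+1}=\sum_{i\le k-d}n_i\quad(k\ge3),\qquad r_k=\frac{(3K_1e^{-j})^{n_k}}{K_1}.
\end{equation}
The first three nodes $z_1,z_2,z_3$ are $t$ and $t(1\pm e^{-j})$. For $k\ge3$, return $z_k$ if $r_k\le e^{-j'}$. Otherwise let $\Pi_k$ be the polynomial of degree less than $k$ that interpolates $\Phi$ at $z_1,\dots,z_k$. Obtain $z_{k+1}$ from $z_k$ by two Newton steps for the equation $\Pi_k^{(d)}=0$. If the result is already a node, move it to the right by $tr_{k+1}/4$ or by half the distance to the next node on the right, whichever is smaller.

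The other two routines start from a bracket $[a,b]$.
\begin{itemize}
\item $\Root(w,[a,b],j')$ applies bisection in the variable $\ln t$ to the equation $c(t)=w$, until the bracket has length at most $e^{-j_0}/2$ in that variable. It takes a point $t$ of the final bracket and returns $\Refine_0(c-w,t,j_0,j')$.
\item $\Peak([a,b])$ applies golden section search in the variable $\ln t$ to $\varphi$, with the same stopping rule. It takes a point $t$ of the final bracket and returns $\Refine_1(\varphi,t,j_0,L)$.
\end{itemize}

\subsection{An Algorithm for the UCB Index}\label{sec:algC}
The routine $\Root$ is faster than $\Peak$, but to find $t^*$ it would need the unknown level $c^*$. The algorithm looks for a situation in which a known number can stand in for $c^*$. Let $J=2L^{1/3}$. The steps are carried out in order until one of them defines $\hat t$, and the output is $\hat C=V-R\varphi(\hat t)$.
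\begin{enumerate}
\item If $f(\varepsilon)\le\delta$, let $\hat t=\varepsilon$.
\item If $f(1)\ge\delta$, let $\hat t=\Peak([t_1/6,6t_1])$, where $t_1=\sqrt{f(1)/\delta}$.
\item If $f(e^{-J})\ge\delta$, let $\hat t=\Peak([e^{-J},1])$.
\item Let $L_i=\max(J,L/32^i)$. Find the first $i\ge1$ with $f(e^{-L_i})<\delta$. Put $j=L_i$, $a=e^{-L_{i-1}}$ and $b=e^{-j}$.
\item If $b\,m(b)>e^{-j/2}$, let $\hat t=\Peak([a,b])$.
\item Let $t=\Root(\varphi(a),[a,b],j)$ and $\hat t=\Refine_1(\varphi,t,j/4,L)$.
\end{enumerate}

\subsection{An Algorithm for the DMED Index}\label{sec:algD}
Let $w=(V-\rho)/R$, $a=\varepsilon w$ and $b=w/\varepsilon$. If $c(a)\ge w$, let $\hat t=a$. If $c(b)\le w$, let $\hat t=b$. Otherwise let $\hat t=\Root(w,[a,b],L+1)$. The output is $\hat D=H(\hat t)$.

\section{Optimal Acceleration}\label{sec:main}

\subsection{MDP-UCB}
\begin{theorem}\label{thm:C}
For every $S$, $\up\in\Theta$, non-constant $\uv$ and $\delta>0$, the output of the algorithm of Section \ref{sec:algC} satisfies
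\[
C(\up,\uv,\delta)\le\hat C\le C(\up,\uv,\delta)+\varepsilon R .
\]
The number of sums it uses is at most
\begin{itemize}
\item $2\log_2L+O(1)$, if $V-C(\up,\uv,\delta)\ge R\exp(-L^{1/3})$;
\item $2\log_gL+O(1)\le2.89\log_2L+O(1)$, in all cases.
\end{itemize}
It performs $O(|S|\ln L+\ln^2L)$ operations in total.
\end{theorem}
The proof is in Appendix \ref{app:C}. The error is one-sided, so $\hat C$ is still an upper confidence bound. The threshold $\exp(-L^{1/3})$ tends to zero with $\varepsilon$, and the algorithm does not need to know whether it is met.

\subsection{MDP-DMED}
\begin{theorem}\label{thm:D}
For every $S$, $\up\in\Theta$, non-constant $\uv$ and $\rho<V$, the output of the algorithm of Section \ref{sec:algD} satisfies
\[
D(\up,\uv,\rho)-\varepsilon\le\hat D\le D(\up,\uv,\rho).
\]
It uses at most $2\log_2L+O(1)$ sums and $O(|S|\ln L+\ln^2L)$ operations.
\end{theorem}
The proof is in Appendix \ref{app:D}.

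\subsection{A Lower Bound for Both Indices}
\begin{theorem}\label{thm:low}
There is an absolute constant $K$ with the following property. Fix $\delta>0$ in case (i), or $\rho\in(0,1)$ in case (ii). For every sufficiently small $\varepsilon$ there are a set $S$ with $|S|=O(L\ln L)$ and a vector $\uv\in[0,1]^S$ with $V=R=1$ such that the following holds.
\begin{itemize}
\item[(i)] Consider the $\up\in\Theta$ with $V-C(\up,\uv,\delta)\ge\gamma(\delta)$, where $\gamma(\delta)>0$ depends only on $\delta$. A method that computes $C(\up,\uv,\delta)$ to within $\varepsilon$ for all these $\up$ uses at least $2\log_2L-K$ sums for one of them.
\item[(ii)] A method that computes $D(\up,\uv,\rho)$ to within $\varepsilon$ for all $\up\in\Theta$ uses at least $2\log_2L-K$ sums for one of them.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{app:low}.

For small $\varepsilon$, the instances in (i) fall under the first bound of Theorem \ref{thm:C}. That bound and Theorem \ref{thm:D} are therefore optimal up to an absolute additive constant. Equivalently, in the settings of (i) and (ii), the smallest error that $N$ sums can guarantee on all state spaces is $\exp(-\Theta(2^{N/2}))$ as $N\to\infty$.

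\section{Comparison of Guarantees}\label{sec:comp}
The table lists worst-case numbers of sums. For $C$, bisection is started on the bracket $0<t\le1/\delta$ of \citet{AM}. The entry for damped Newton is the standard bound for self-concordant functions \citep[Section 9.6]{BV}, applied to the dual objective of \citet{HT} divided by $p_{\min}=\min_xp_x$.
\begin{center}
\small
\begin{tabular}{|l|c|c|}
\hline
 & UCB index $C$ & DMED index $D$\\ \hline
\citet{CKP} & no bound stated & no bound stated\\
Bisection & $O(L+\ln(1+1/\delta))$ & $O(L)$ for a fixed bracket\\
Damped Newton & --- & $O(D/p_{\min}+\ln L)$\\ \hline
This paper, all instances & $2.89\log_2L+O(1)$ & $2\log_2L+O(1)$\\
This paper, $V-C\ge Re^{-L^{1/3}}$ & $2\log_2L+O(1)$ & ---\\
Lower bound, any method & $2\log_2L-O(1)$ & $2\log_2L-O(1)$\\ \hline
\end{tabular}
\end{center}
Uniformity matters in learning. In round $T$ of MDP-UCB, the radius $\delta$ can be of order $(\ln T)/T$ and $p_{\min}$ can be of order $1/T$. If $\varepsilon$ is a fixed negative power of $T$, bisection takes order $\ln T$ sums per index, while our algorithms take $O(\ln\ln T)$.

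\section{Conclusion and Future Work}
Both indices can be computed with a doubly logarithmic number of sums, with no dependence on the conditioning of the instance. On the hardest instances of Theorem \ref{thm:low}, half of the $2\log_2L$ sums go to finding the scale of the dual variable and half to finding its digits. Neither half can be avoided.

One case is not settled to within a constant. If instances with $V-C<R\exp(-L^{1/3})$ are allowed, we only know that the leading coefficient for the UCB index lies between $2$ and $2.89$. Our lower bound concerns deterministic methods, and it counts sums and not machine time. We have not studied rounding errors or run experiments. Randomized methods and a floating point analysis are natural next steps.

\appendix

\section{Proofs of the Theorems of Section \ref{sec:main}}\label{app:thm}
We first record the cost of the routines. By Lemma \ref{lem:disc}, Lemma \ref{lem:refine} applies to $c-w$ with $d=0$ and to $\varphi$ with $d=1$. Each further sum shortens the bracket by a factor $2$ in bisection and by a factor $g$ in golden section search. Let $\ell=1+\ln(b/a)$, and suppose that $[a,b]$ contains the point sought. Then:
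\begin{itemize}
\item $\Root(w,[a,b],j')$ solves $c(t)=w$ with relative error at most $e^{-j'}$, using at most $\log_2\ell+\log_2j'+O(1)$ sums;
\item $\Peak([a,b])$ finds $t^*$ with relative error at most $\varepsilon$, using at most $\log_g\ell+\log_gL+O(1)$ sums.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:C}}\label{app:C}
By Eq.~\eqref{eq:C}, we must show that $0\le c^*-\varphi(\hat t)\le\varepsilon$, and count the sums. The idea is that a long bracket is needed only when $t^*$ is tiny. If $c^*$ is not tiny as well, then $\varphi(a)$ is so close to $c^*$ that the solution of $c(t)=\varphi(a)$ is an excellent approximation to $t^*$.

\begin{proof}
\emph{Accuracy.} If Step 1 applies, then $t^*\le\varepsilon$. Since $\varphi'>-1$, we have $0\le c^*-\varphi(\varepsilon)\le\varepsilon$. In all other cases we show below that $|\hat t-t^*|\le\varepsilon t^*$. This is enough, for the following reason. The numbers $t/(t+u_x)$ lie in an interval of length $1/(t+1)$, so $t^2s(t)\le1/(4(t+1)^2)$. Also $e^{G(t^*)-\delta}=t^*+c^*\le t^*+1$. Hence $t^{*2}|\varphi''(t^*)|\le1/4$. Taylor's theorem and Lemma \ref{lem:disc} give
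\[
0\le c^*-\varphi(\hat t)\le12\,\varepsilon^2t^{*2}|\varphi''(t^*)|\le3\varepsilon^2\le\varepsilon .
\]

The tests in Steps 1--3 and 5, and the output, cost $O(1)$ sums. In counting the others we use $1/\log_2g<1.441$.

\emph{Step 2.} Here $t^*\ge1$. Let $\sigma^2$ be the variance of $u_x$ under $\up$. For $t\ge1$ we have $t\le t+u_x\le2t$. So Eqs.~\eqref{eq:s} and \eqref{eq:der} give $\sigma^2/(16t^3)\le-f'(t)\le2\sigma^2/t^3$. Integrating from $t$ to $\infty$,
\[
\sigma^2/32\le t^2f(t)\le\sigma^2\qquad(t\ge1).
\]
Applying this at $t=1$ and at $t=t^*$ shows that $t^*\in[t_1/6,6t_1]$. The cost is at most $\log_gL+O(1)$.

\emph{Step 3.} Here $t^*\in[e^{-J},1]$. The cost is at most
\[
\log_gJ+\log_gL+O(1)=\tfrac43\log_gL+O(1)\le2\log_2L+O(1).
\]

\emph{Step 4.} Now $\varepsilon<t^*<e^{-J}$, so the index $i$ exists and $a\le t^*<b$. In particular $L_{i-1}>J$, so $L_{i-1}=L/32^{i-1}$ and $j\le L_{i-1}\le32j$. It follows that $\ln(b/a)\le32j$, and that this step costs $2i\le\frac25\log_2(L/j)+2$ sums.

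\emph{Step 5.} If this step applies, the total cost is at most
\[
\tfrac25\log_2(L/j)+\log_gj+\log_gL+O(1)\le2\log_gL+O(1).
\]
Moreover $c^*<c(b)<1/m(b)<e^{-j/2}\le\exp(-L^{1/3})$. So this case does not occur under the hypothesis of the first bound.

\emph{Step 6.} The function $tm(t)$ is increasing, so $t^*m(t^*)\le e^{-j/2}\le1/2$. By Lemma \ref{lem:decouple}, the equation $c(t)=\varphi(a)$ has a solution $\tau\in[a,t^*]$, and $t^*-\tau\le128je^{-j/2}t^*$. The point $t$ returned by $\Root$ therefore satisfies
\[
|t-t^*|\le\big(e^{-j}+128je^{-j/2}\big)t^*\le e^{-j/4}t^*,
\]
because $j\ge J$ is large. By Lemma \ref{lem:refine}, $|\hat t-t^*|\le\varepsilon t^*$. The total cost is at most
\[
\tfrac25\log_2(L/j)+2\log_2j+\log_g(L/j)+O(1)\le2\log_2L+O(1),
\]
since $\frac25+1.441<2$.

Finally, each sum takes $O(|S|)$ operations, and by Lemma \ref{lem:refine} the remaining work is $O(|S|+\ln^2L)$.
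\end{proof}

\subsection{Proof of Theorem \ref{thm:D}}\label{app:D}
We must show that $0\le D-H(\hat t)\le\varepsilon$, and count the sums. Here the level $w$ is known, so $\Root$ can be used directly. It remains to check that little is lost outside the bracket.

\begin{proof}
We use Eq.~\eqref{eq:D}, which gives $H(\hat t)\le D$ in all cases. If $c(a)\ge w$, then $t^\circ\le a$, and $H'\ge-1/w$ gives $D-H(a)\le a/w=\varepsilon$. If $c(b)\le w$, then $t^\circ\ge b$, and $H'(t)\le w/t^2$ gives $D-H(b)\le w/b=\varepsilon$.

Otherwise $t^\circ\in(a,b)$ and $|\hat t-t^\circ|\le\varepsilon t^\circ/2$. Since $|H'(t)|\le1/t$, we get $D-H(\hat t)\le|\ln(\hat t/t^\circ)|\le\varepsilon$. As $\ln(b/a)=2L$, the number of sums is at most $2\log_2L+O(1)$. The operations are counted as in Appendix \ref{app:C}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}
We must find two vectors in $\Theta$ that give the same answers to the first $2\log_2L-O(1)$ sums, and whose indices differ by more than $2\varepsilon$. We place many states with very small probabilities just below the top value $V$. To first order, both indices are then determined by the maximum of
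\begin{equation}\label{eq:Psi}
\Psi_{\ua}(z)=z-\sum_{y\in Y}a_y\big(z-y\ln(1+z/y)\big),\qquad
\Psi_{\ua}'(z)=1-\sum_{y\in Y}a_y\frac{z}{z+y}.
\end{equation}
Here $Y$ lists the rescaled positions of these states, and $\ua\in\mathbb{R}^Y$ their rescaled probabilities. Lemma \ref{lem:adv} shows that this maximum is hard to compute.

\begin{proof}
For $\delta>0$, let $\kappa\in(0,1)$ solve $\kappa+1+1/\kappa=3e^\delta$, and let $w=\kappa e^{-\delta}$. As $\delta$ ranges over $(0,\infty)$, the number $w$ ranges over $(0,1)$. So we may prove (i) and (ii) together, with $\rho=1-w$ and $\gamma(\delta)=w/2$.

Let $\theta=\sqrt\varepsilon$. Let $n$ be the largest integer for which the number $Z$ of Lemma \ref{lem:adv} is at most $\varepsilon^{-1/10}$, and let $Y$ be the set from that lemma. Then $n=\log_2L-O(1)$. Take one state for each value
\[
u\in\{0\}\cup\theta Y\cup\{\kappa^2,\kappa,1\},
\]
and let $v=1-u$. For small $\varepsilon$ the three sets are disjoint and lie in $[0,1]$. Also $|S|=O(L\ln L)$.

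Let $\ua\ge0$ have total mass at most $2$, and let $\beta>0$. Define $\tilde{\up}$ to have mass $0$ at $u=0$ and mass $\beta\theta ya_y$ at $u=\theta y$. Its masses at $\kappa^2,\kappa,1$ are determined by
\begin{equation}\label{eq:three}
\sum_{u>0}\tilde p_u=1,\qquad\sum_{u>0}\tilde p_u\ln u=\delta+\ln w,\qquad\sum_{u>0}\frac{\tilde p_u}u=\frac1w+\beta .
\end{equation}
This $3\times3$ system is non-singular, since by Rolle's theorem a non-zero combination of $1$, $\ln u$ and $1/u$ has at most two positive zeros. For $\beta=0$ its solution is $(1/3,1/3,1/3)$. The states in $\theta Y$ contribute at most $2\beta$ in absolute value to each equation. So we may fix $\beta$, depending only on $\delta$, such that the three masses are always positive.

Let $\up(\ua)\in\Theta$ be the mixture of $\tilde{\up}$ and the uniform law on $S$, with weights $1-\theta^3$ and $\theta^3$. It is affine in $\ua$. Hence every sum is a known constant plus a linear functional of $\ua$.

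Let $1/2\le z\le Z$. The mixing changes $G(\theta z)$ by $O(\theta^3\ln(1/\theta))$. Expand $\ln(1+\theta z/u)$ to first order for $u\in\{\kappa^2,\kappa,1\}$, and use Eq.~\eqref{eq:three}. This gives
\[
G(\theta z)=\delta+\ln w+\beta\theta\sum_ya_yy\ln(1+z/y)+\theta z\Big(\frac1w+\beta-\beta\sum_ya_y\Big)+O_\delta(\theta^2Z^2).
\]
We have $\theta^2Z^2\le\varepsilon^{4/5}$, $|\Psi_{\ua}(z)|\le Z$, and $\varphi(t)=w+(t+w)(e^{H(t)-\delta}-1)$. Therefore
\begin{equation}\label{eq:lin}
H(\theta z)=\delta+\beta\theta\Psi_{\ua}(z)+O_\delta(\varepsilon^{4/5}),\qquad
\varphi(\theta z)=w+w\beta\theta\Psi_{\ua}(z)+O_\delta(\varepsilon^{4/5}).
\end{equation}

Apply Lemma \ref{lem:adv} to the first $2n$ sums of the method, padded with zero functionals if it asks for fewer. We obtain $\ua$, $\ua'$ and $W$. For small $\varepsilon$, the quantity $\theta/Z\ge\varepsilon^{3/5}$ dominates the errors in Eq.~\eqref{eq:lin}. By part (b) of the lemma, for both vectors, $H$ and $\varphi$ are larger at an interior point of $\theta W$ than at its endpoints. They are unimodal, so they attain their global maxima in $\theta W$.

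By Eqs.~\eqref{eq:C}, \eqref{eq:D} and \eqref{eq:lin}, both $\up(\ua)$ and $\up(\ua')$ then have $V-C\ge w/2$. By part (a), their values of $C$ differ by at least $\frac12w\beta\varepsilon^{3/5}>2\varepsilon$, and so do their values of $D$. A method that stops within $2n$ sums on $\up(\ua)$ gives the same output on $\up(\ua')$, and fails on one of them.
\end{proof}

\section{Interpolation and Adversary Lemmas}\label{app:lem}
The first three lemmas are used for the upper bounds, and the last two for the lower bound.

\begin{lemma}\label{lem:disc}
For every $\tau>0$, the functions $c$ and $\varphi$ are holomorphic in a neighborhood of the disc $|z-\tau|\le\tau/2$. On this disc, $|c'(z)|\le36\,c'(\tau)$ and $|\varphi''(z)|\le24\,|\varphi''(\tau)|$.
\end{lemma}
\begin{proof}
Write $z+u_x=(\tau+u_x)(1+\zeta_x)$, where $|\zeta_x|\le1/2$. Then $1/2\le|1+\zeta_x|\le3/2$ and $\operatorname{Re}(1+\zeta_x)^{-1}\ge2/3$. Hence $|e^{G(z)}|\le\frac32e^{G(\tau)}$ and $|m(z)|\ge\frac23m(\tau)$. Bounding Eq.~\eqref{eq:s} term by term gives $|s(z)|\le16s(\tau)$. The claims follow from Eq.~\eqref{eq:der}.
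\end{proof}

\begin{lemma}\label{lem:decouple}
Suppose that $0<a\le t^*$ and $t^*m(t^*)\le1/2$. Then $c(\tau)=\varphi(a)$ for some $\tau\in[a,t^*]$, and
\[
1-\tau/t^*\le4\,t^*m(t^*)\ln(t^*/a).
\]
\end{lemma}
\begin{proof}
Since $f(a)\ge\delta$, we have $c(a)\le\varphi(a)\le c^*=c(t^*)$. So $\tau$ exists. As $m(t^*)=1/(t^*+c^*)$, the hypothesis says that $t^*\le c^*$. A variance is at most the mean square deviation from any constant, so
\[
r^2s(r)\le r^2\sum_xp_x\Big(\frac1{r+u_x}-\frac1{r+c^*}\Big)^2=\sum_xp_x\frac{r^2}{(r+u_x)^2}\cdot\frac{(u_x-c^*)^2}{(r+c^*)^2},
\]
with equality at $r=t^*$. For $0<r\le t^*$ we have $r/(r+u_x)\le t^*/(t^*+u_x)$ and $r+c^*\ge(t^*+c^*)/2$. Thus $r^2s(r)\le4t^{*2}s(t^*)$. Also $e^{G(r)-\delta}\le e^{G(t^*)-\delta}=1/m(t^*)$. By Eq.~\eqref{eq:der} and $\varphi'(t^*)=0$,
\[
c^*-\varphi(a)=\int_a^{t^*}(r-a)|\varphi''(r)|\,dr\le\frac{4t^{*2}s(t^*)}{m(t^*)}\ln\frac{t^*}a=4t^{*2}m(t^*)c'(t^*)\ln\frac{t^*}a .
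\]
By concavity of $c$, the left side is $c(t^*)-c(\tau)\ge c'(t^*)(t^*-\tau)$. Divide by $t^*c'(t^*)$.
\end{proof}

\begin{lemma}\label{lem:refine}
There are absolute constants $j_0$ and $K_1$ with the following property. Let $d\in\{0,1\}$, $g_0=2$, $g_1=g$ and $\tau>0$. Let $\Phi$ be holomorphic near the disc $|z-\tau|\le\tau/2$ and real on the real axis. Suppose that $\Phi^{(d)}(\tau)=0$, that $\Phi^{(d+1)}(\tau)\ne0$, and that $|\Phi^{(d+1)}|\le36|\Phi^{(d+1)}(\tau)|$ on the disc.

If $j_0\le j\le j'$ and $|t-\tau|\le e^{-j}\tau$, then $\Refine_d(\Phi,t,j,j')$ returns a point within $e^{-j'}\tau$ of $\tau$. It uses $N\le\log_{g_d}(j'/j)+O(1)$ values of $\Phi$ and $O(N^2+1)$ other operations.
\end{lemma}
\begin{proof}
Use the variable $y=(z-\tau)/\tau$, and call the nodes $y_i$. Subtract $\Phi(\tau)$ from $\Phi$, and divide by a constant so that $\Phi^{(d+1)}(0)=1$ in the new variable. These changes do not affect the iteration. Now $|\Phi|\le18$ for $|y|\le1/2$.

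Let $\eta=3K_1e^{-j}$, so that $r_k=\eta^{n_k}/K_1$. We choose $j_0$ after $K_1$, so large that $\eta\le e^{-j/2}$ and that $\eta$ is as small as is needed below. We prove by induction that $|y_k|\le r_k$. This is clear for $k\le3$. Assume it for the first $k\ge3$ nodes. The interpolation error is
\[
\Phi(y)-\Pi_k(y)=\prod_{i\le k}(y-y_i)\cdot\frac1{2\pi\mathrm{i}}\oint_{|\zeta|=1/2}\frac{\Phi(\zeta)\,d\zeta}{(\zeta-y)\prod_{i\le k}(\zeta-y_i)} .
\]
For $|y|\le1/4$, the second factor and its first three derivatives are $O(4^k)$. For $|y|\le3r_k$ we have $|y-y_i|\le4r_i$, because the $r_i$ are non-increasing. Leibniz's rule therefore gives an absolute constant $K_0\ge1$, independent of $K_1$, with
\[
\big|(\Phi-\Pi_k)^{(l)}(y)\big|\le K_0^k\prod_{i\le k-l}r_i\qquad(|y|\le3r_k,\ 0\le l\le3).
\]
Take $K_1=8K_0^4$. By Eq.~\eqref{eq:radii}, the right side is at most $r_{k+1}/8$ for $l=d$, at most $\eta$ for $l=d+1$, and at most $K_0^3$ for $l=d+2$.

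It follows that $\Pi_k^{(d+1)}\ge1/2$ and $|\Pi_k^{(d+2)}|\le K_2$ on $[-3r_k,3r_k]$, and that $\Pi_k^{(d)}$ has a zero $\hat y$ with $|\hat y|\le r_{k+1}/4$. A Newton step from a point at distance $\Delta\le2r_k$ from $\hat y$ lands within $K_2\Delta^2\le\Delta$ of $\hat y$. So two steps from $y_k$ land within $K_2^3(2r_k)^4\le r_k^3/4$ of $\hat y$. This is at most $r_{k+1}/4$, since $n_{k+1}\le3n_k$. A displacement adds at most $r_{k+1}/2$. Hence $|y_{k+1}|\le r_{k+1}$.

The sequence $n_3,n_4,\dots$ is $1,3,6,12,\dots$ for $d=0$ and the Fibonacci sequence $1,2,3,5,\dots$ for $d=1$. So $n_k\ge g_d^{k-3}$, and the routine has stopped once $g_d^{k-3}\ge2j'/j$. With $\Pi_k$ kept in Newton's divided difference form, step $k$ takes $O(k)$ operations.
\end{proof}

The next lemma uses three classical inequalities for a real polynomial $P$ of degree at most $N$ \citep[Chapter 5]{BE}. Write $\|P\|_I=\sup_I|P|$.
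\begin{itemize}
\item Chebyshev: $|P(x)|\le(2|x|)^N\|P\|_{[-1,1]}$ for real $x$ with $|x|\ge1$.
\item Markov: $\|P'\|_{[-1,1]}\le N^2\|P\|_{[-1,1]}$.
\item Remez: $\|P\|_I\le(4|I|/|A|)^N\|P\|_A$ for an interval $I$ and a set $A\subseteq I$ of measure $|A|>0$.
\end{itemize}

\begin{lemma}\label{lem:good}
There is an absolute constant $K$ with the following property. Let $E$ be a space of real polynomials of degree less than $d$, of dimension $j\ge1$. Let $I$ be a compact interval of half-length $r$. Call $x\in I$ \emph{good} for $E$ if
\[
\|P\|_{[x-\tau r,\,x+\tau r]}\ge e^{-Kd^6}\,\tau^{j-1}\,\|P\|_I\qquad\text{for all }P\in E\text{ and }0<\tau\le1 .
\]
Then the points of $I$ that are not good have measure at most $4^{-d}|I|$.
\end{lemma}
\begin{proof}
We may assume that $I=[-1,1]$. We first find a basis of $E$ with bounded coefficients whose Wronskian is not too small.

Take the $j\times d$ coefficient matrix of any basis. For $X\subseteq\{0,\dots,d-1\}$ with $|X|=j$, let $A_X$ be its minor on the columns $X$. The function
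\[
h\mapsto\max_{X:\,A_X\ne0}\Big(\ln|A_X|+h\sum_{k\in X}k\Big)
\]
is convex and piecewise linear, with integer slopes in $[0,d^2]$. So it has at most $d^2$ breakpoints. Hence it is affine on some interval $[h-10d^2,h+10d^2]$ with $0\le h\le20d^2(d^2+1)$. A set $X$ that attains the maximum at this $h$ attains it on the whole interval.

Let $\lambda=e^h$. The space $\{P(\lambda z):P\in E\}$ has a basis
\[
Q_k(z)=z^k+\sum_{l\notin X}c_{kl}z^l\qquad(k\in X).
\]
By Cramer's rule, $|c_{kl}|=\lambda^{l-k}|A_{X'}|/|A_X|$, where $X'=(X\setminus\{k\})\cup\{l\}$. The maximality of $X$ at $h\pm10d^2$ gives $|c_{kl}|\le e^{-10d^2}$.

Consider the matrix $[Q_k^{(i)}(1)/i!]$, for $k\in X$ and $0\le i<j$. It differs from $[\binom ki]$ by at most $d2^de^{-10d^2}$ in each entry. The determinant of the latter matrix is an integer. It is non-zero, being a non-zero multiple of a Vandermonde determinant. The two determinants differ by at most
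\[
j!\cdot j\cdot2^{(d+1)(j-1)}\cdot d2^de^{-10d^2}\le1/2 .
\]

The polynomials $P_k(z)=Q_k(z/\lambda)$ form a basis of $E$, with coefficients bounded by $1$. Their Wronskian $\omega(z)=\det[P_k^{(i)}(z)/i!]$ has degree at most $d^2$, and we have shown that $|\omega(\lambda)|\ge\lambda^{-d^2}/2$. Chebyshev's inequality gives $\|\omega\|_I\ge e^{-O(d^6)}$. Remez's inequality then gives $|\omega(x)|\ge e^{-O(d^6)}$ for all $x\in I$ outside a set of measure at most $4^{-d}|I|$.

Take such an $x$, and let $P=\sum_k\alpha_kP_k$. The entries of the Wronskian matrix at $x$ are at most $d2^d$ in absolute value. Cramer's rule, followed by Markov's inequality on $[x-\tau,x+\tau]$, gives
\[
\|P\|_I\le d\sum_k|\alpha_k|\le e^{O(d^6)}\max_{i<j}|P^{(i)}(x)|\le e^{O(d^6)}\tau^{-(j-1)}\|P\|_{[x-\tau,x+\tau]} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:adv}
There is an absolute constant $K$ such that for every $n\ge1$, with $Z=\exp(K2^n)$, there is a set $Y\subset[1,Z]$ with $|Y|\le Kn2^n$ and the following property. Consider any deterministic rule that evaluates $2n$ adaptively chosen linear functionals of a vector in $\mathbb{R}^Y$. There are non-negative vectors $\ua,\ua'$ of total mass at most $2$ that give the same answers, and an interval $W\subseteq[1/2,Z]$, such that the functions of Eq.~\eqref{eq:Psi} satisfy:
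\begin{itemize}
\item[(a)] $\max_W\Psi_{\ua'}-\max_W\Psi_{\ua}\ge1/Z$;
\item[(b)] at both endpoints of $W$, each of $\Psi_{\ua}$ and $\Psi_{\ua'}$ is at least $1/Z$ below its maximum over $W$.
\end{itemize}
\end{lemma}
\begin{proof}
We call the functionals \emph{queries}. The adversary keeps a current vector $\ua$. When a query arrives, it adds to $\ua$ a vector on which all earlier queries vanish, and then answers truthfully. Thus the current vector always agrees with all answers given. The first $n$ queries will be spent on the scale of the zero of $\Psi'_{\ua}$, and the last $n$ on its position. For vectors, $\|\cdot\|$ is the $\ell_1$ norm, and $\one_y$ is the unit vector at $y$.

\medskip\noindent\emph{The set $Y$.}
Let $\Lambda$ be a large absolute constant, chosen below, and let $\lambda_r=\Lambda(3/2)^r$. Let $M=3(n+1)$, and let $b_j=2-1/j$ for $1\le j\le M$. A \emph{block of height $0$} is a set $\{yb_1,\dots,yb_M\}$ with $y>0$. A \emph{block of height $r$} consists, in increasing order, of a block of height $r-1$, one point called the center, and another block of height $r-1$. The center is separated from the nearest point of each half by a ratio $e^{\lambda_r}$.

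Let $Y$ consist of the point $1$ and a block of height $n$ whose smallest point is $e^{\lambda_{n+1}}$. Then $|Y|=2^n(M+1)$, and
\[
\ln\max Y\le\lambda_{n+1}+2^n\Big(\ln2+2\sum_{r\ge1}2^{-r}\lambda_r\Big)\le(1+8\Lambda)2^n .
\]

\medskip\noindent\emph{The first $n$ queries.}
For $r=n,\dots,0$, after $n-r$ queries, the adversary holds a block $Y_r\subset Y$ of height $r$, an \emph{anchor} $o_r\in Y$ to the left of $Y_r$, and a linear map $T_r$. This map sends the vectors supported on $\{o_r\}\cup Y_r$ into the common kernel of the queries made so far. Initially $Y_n=Y\setminus\{1\}$, $o_n=1$, $T_n$ is the inclusion, and $\ua=\one_1$. Put $\eta_r=100^{r-n-1}$.

Suppose a query arrives at height $r\ge1$. Let $\ell$ be its composition with $T_r$, and write $\ell_y=\ell(\one_y)$. Let $Y^-$, $x$ and $Y^+$ be the left half, the center and the right half of $Y_r$. Let $y^-$ maximize $|\ell_y|$ over $\{o_r\}\cup Y^-$, and let $y^+$ maximize it over $\{x\}\cup Y^+$.
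\begin{itemize}
\item If $|\ell_{y^+}|\ge|\ell_{y^-}|/2$, put $Y_{r-1}=Y^-$, $o_{r-1}=o_r$ and $d_r=\sigma_r=\one_{y^+}$.
\item Otherwise put $Y_{r-1}=Y^+$, $o_{r-1}=x$, $d_r=\one_{y^-}-\one_x$ and $\sigma_r=\one_{y^-}+\one_x-2\cdot\one_{o_r}$.
\end{itemize}
Let $\xi$ be supported on $\{o_{r-1}\}\cup Y_{r-1}$. In the first case $|\ell(\xi)|\le2|\ell(d_r)|\,\|\xi\|$. In the second case $|\ell(d_r)|>|\ell_{y^+}|$, so $|\ell(\xi)|\le|\ell(d_r)|\,\|\xi\|$. In both cases there is therefore a linear functional $\gamma_r$ with
\[
\ell\big(\xi+\gamma_r(\xi)d_r\big)=0,\qquad\|\gamma_r(\xi)d_r\|\le2\|\xi\| .
\]
The adversary sets $T_{r-1}\xi=T_r(\xi+\gamma_r(\xi)d_r)$, adds $\eta_rT_r\sigma_r$ to $\ua$, and answers. Unwinding the recursion gives linear functionals $\gamma_{q,r}$ with
\begin{equation}\label{eq:T}
T_q\xi=\xi+\sum_{q<r\le n}\gamma_{q,r}(\xi)d_r,\qquad\|\gamma_{q,r}(\xi)d_r\|\le3^{r-q}\|\xi\| .
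\end{equation}

\medskip\noindent\emph{The vectors that remain available.}
Write $Y_0=\{y_*b_1,\dots,y_*b_M\}$. For $\xi$ supported on $\{o_0\}\cup Y_0$, let $\xi_0$ be its entry at $o_0$ and $\xi_j$ its entry at $y_*b_j$. Call $\xi$ \emph{admissible} if $-1\le\xi_0\le0$ and $|\xi_j-2^{-j}|\le2^{-j-1}$ for $1\le j\le M$. From now on the adversary uses the vectors
\[
\ua(\xi)=\one_1+\sum_{r=1}^n\eta_rT_r\sigma_r+\eta_0T_0\xi=\one_1+\sum_{r=1}^n(\eta_r\sigma_r+\alpha_rd_r)+\eta_0\xi
\]
with $\xi$ admissible. All of them agree with the first $n$ answers. The scalars $\alpha_r$ come from Eq.~\eqref{eq:T}. Since $\|\sigma_q\|\le4$ and $\|\xi\|\le4$, they satisfy
\[
\|\alpha_rd_r\|\le4\eta_r\sum_{i\ge1}(3/100)^i\le\eta_r/8 .
\]
In particular $\|\ua(\xi)\|\le2$.

These vectors are non-negative. On $Y_0$ the entries are $\eta_0\xi_j>0$. For any other point that occurs in the last expression for $\ua(\xi)$, let $r$ be the largest height at which it occurs, with $r=n+1$ for the point $1$. At that height it receives at least $7\eta_r/8$. At a height $q<r$ it can occur only as the anchor, and then it loses at most $3\eta_q$. These losses total at most $3\eta_r/99$.

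For $z\in[1/2,3/2]$, let $k_y(z)=y_*z/(y_*z+y)$. If $y\ge y_*e^{\lambda}$, then $|k_y|$ and $|k_y'|$ are at most $4e^{-\lambda}$. If $y\le y_*e^{-\lambda}$, then $|1-k_y|$ and $|k_y'|$ are at most $4e^{-\lambda}$. By construction, one of two things holds at each height $r$. Either $\sigma_r$ and $d_r$ are supported on $[y_*e^{\lambda_r},\infty)$, or both have total mass zero and are supported on $(0,y_*e^{-\lambda_r}]$. In either case,
\begin{equation}\label{eq:leak}
\Big|\sum_y\nu_yk_y(z)\Big|,\ \Big|\sum_y\nu_yk'_y(z)\Big|\le4e^{-\lambda_r}\|\nu\|\qquad\text{for }\nu\in\operatorname{span}(\sigma_r,d_r).
\end{equation}
Also $1\le y_*e^{-\lambda_{n+1}}$ and $o_0\le y_*e^{-\lambda_1}$. It follows that
\begin{equation}\label{eq:B}
B(z):=\frac{\Psi'_{\ua(\xi)}(y_*z)}{\eta_0}=-\xi_0-\sum_{j=1}^M\xi_j\frac z{z+b_j}+\Delta(z),
\end{equation}
where $|\Delta|$ and $|\Delta'|$ are at most $4e^{-\lambda_1}+20\sum_{r\ge1}100^re^{-\lambda_r}$. For large $\Lambda$ this is at most $1/100$. We have $4/25\le b_j/(z+b_j)^2\le4/9$ and $1/4\le\sum_{j\ge1}\xi_j\le3/2$. So every admissible $\xi$ gives
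\begin{equation}\label{eq:slope}
1/40\le-B'(z)\le1\qquad(1/2\le z\le3/2).
\end{equation}

\medskip\noindent\emph{Perturbations inside $Y_0$.}
If $\zeta$ is supported on $Y_0$, then adding $\zeta$ to $\xi$ subtracts from $B$ the function $h_\zeta=\sum_y(T_0\zeta)_yk_y$. For $1\le i\le n+1$, choose a space $E_i$ of dimension $i$, consisting of vectors supported on the first $3i$ points of $Y_0$, on which $\gamma_{0,r}$ vanishes for all $r\le\min(2i,n)$. For $\zeta\in E_i$ put
\[
P_{i,\zeta}(z)=\sum_{j\le3i}\zeta_j\prod_{l\le3i,\ l\ne j}(z+b_l).
\]
By Eqs.~\eqref{eq:T} and \eqref{eq:leak}, for large $\Lambda$ and $z\in[1/2,3/2]$,
\begin{equation}\label{eq:rem}
\Big|h_\zeta(z)-\frac{zP_{i,\zeta}(z)}{\prod_{j\le3i}(z+b_j)}\Big|\le4\|\zeta\|\sum_{r>2i}3^re^{-\lambda_r}\le e^{-\Lambda2^i}\|\zeta\| .
\end{equation}
The last step uses $\frac23\lambda_r\ge\Lambda2^i$ for $r>2i$, and $4\sum_{r\ge1}3^re^{-\lambda_r/3}\le1$.

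Let $I_0=[0.9,1.1]$. We have $P_{i,\zeta}(-b_j)=\zeta_j\prod_{l\ne j}(b_l-b_j)$ and $|b_l-b_j|\ge(3i)^{-2}$. So Chebyshev's inequality gives
\begin{equation}\label{eq:init}
\|P_{i,\zeta}\|_{I_0}\ge e^{-K_3i^6}\|\zeta\|\qquad(\zeta\in E_i).
\end{equation}
In particular $\zeta\mapsto P_{i,\zeta}$ is injective. We apply Lemma \ref{lem:good}, with $d=3i$, to subspaces of $E_i$ through this map. Enlarge $K_3$ so that the factor $e^{-Kd^6}$ in that lemma is at least $e^{-K_3i^6}$.

\medskip\noindent\emph{The last $n$ queries.}
For a constant $K_4$ chosen below, let
\[
\epsilon_0=1/10,\qquad\epsilon_k=e^{-K_4k^7}\epsilon_1\cdots\epsilon_{k-1}\quad(k\ge1).
\]
The numbers $A_k=-\ln(\epsilon_1\cdots\epsilon_k)$ satisfy $A_k=2A_{k-1}+K_4k^7$. Hence $\epsilon_k\ge\exp(-K_52^k)$, where $K_5=K_4\sum_{l\ge1}l^72^{-l}$.

After $k$ of these queries, $0\le k\le n$, the adversary holds an interval $I_k=[z_k-\epsilon_k,z_k+\epsilon_k]$, where $z_0=1$ and $z_k\in I_{k-1}$. It also holds subspaces $E_{i,k}\subseteq E_i$ of dimension $i-k$, for $k<i\le n+1$. It maintains three properties.
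\begin{itemize}
\item[(P1)] All queries made so far vanish on $T_0E_{i,k}$.
\item[(P2)] If $k\ge1$, the current vector is $\ua(\xi)$ with $\xi$ admissible, and $B(z_k)=0$.
\item[(P3)] For $\zeta\in E_{i,k}$,
\[
\|P_{i,\zeta}\|_{I_k}\ge e^{-K_3(k+1)i^6}\prod_{l=0}^{k-1}(\epsilon_{l+1}/\epsilon_l)^{i-l-2}\,\|\zeta\| .
\]
\end{itemize}
For $k=0$ these hold with $E_{i,0}=E_i$, by Eq.~\eqref{eq:init}.

We first show that, for $k\ge1$, the zero of $B$ can be moved to any point $z\in I_k$ that is good for the line $E_{k+1,k}$. For $i=k+1$, the product in (P3) equals $\prod_{l=1}^{k-1}(\epsilon_l/\epsilon_0)\ge\epsilon_1\cdots\epsilon_{k-1}$. Let $\tau\to0$ in the definition of a good point, and use $z/\prod_{j\le3i}(z+b_j)\ge4^{-3i}/2$. For $\zeta\in E_{k+1,k}$, the rational term in Eq.~\eqref{eq:rem} then has modulus at least
\[
e^{-K_6k^7}\epsilon_1\cdots\epsilon_{k-1}\|\zeta\|
\]
at $z$, where $K_6$ depends only on $K_3$. Fix $K_4$ so large that this is at least $8^{k+3}\epsilon_k\|\zeta\|$ for all $k\ge1$, and that $\sum_{k\ge1}\epsilon_k\le10^{-3}$. The latter condition keeps every $I_k$ inside $[0.89,1.11]$.

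None of $K_3,\dots,K_6$ depends on $\Lambda$. So we may now fix $\Lambda\ge K_5$, large enough for the earlier requirements. The right side of Eq.~\eqref{eq:rem} is then at most $\epsilon_k\|\zeta\|$, and hence
\[
|h_\zeta(z)|\ge8^{k+2}\epsilon_k\|\zeta\| .
\]
By (P2) and Eq.~\eqref{eq:slope}, $|B(z)|\le\epsilon_k$. So some $\zeta\in E_{k+1,k}$ with $\|\zeta\|\le8^{-k-2}$ has $h_\zeta(z)=B(z)$, and adding it to $\xi$ moves the zero of $B$ to $z$. This move affects $\xi_j$ only if $1\le j\le3(k+1)$. One such move for each $k\ge1$, with either sign, changes $\xi_j$ by at most
\[
\sum_{k:\,3(k+1)\ge j}8^{-k-2}\le2^{-j}/7
\]
in total. Starting from $\xi_j=2^{-j}$, admissibility is therefore preserved.

Now let query $k+1\le n$ arrive. For each $i\ge k+2$, choose $E_{i,k+1}\subset E_{i,k}$ of dimension $i-k-1$ such that this query vanishes on $T_0E_{i,k+1}$. Since $\sum_i4^{-3i}<1/2$, Lemma \ref{lem:good} gives a point $z_{k+1}\in I_k$ that is good for all these spaces and for $E_{k+1,k}$. Taking $\tau=\epsilon_{k+1}/\epsilon_k$ gives (P3) for $k+1$.

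The adversary makes $z_{k+1}$ the zero of $B$, and then answers. For $k\ge1$ it uses the move described above, which by (P1) preserves all earlier answers. For $k=0$ it takes $\xi_j=2^{-j}$ for $j\ge1$, and chooses $\xi_0\in[-1,0]$ with $B(z_1)=0$. This is possible because, by Eq.~\eqref{eq:B}, $B(z_1)$ is negative for $\xi_0=0$ and positive for $\xi_0=-1$. Thus (P1)--(P3) hold for $k+1$.

\medskip\noindent\emph{The two vectors.}
After all $2n$ queries, let $\ua=\ua(\xi)$ be the current vector. Choose $z'\in I_n$, good for $E_{n+1,n}$, with $|z'-z_n|\ge\epsilon_n/2$. Let $\zeta\in E_{n+1,n}$ be the vector that moves the zero to $z'$. Both $\xi+\zeta$ and $\xi-\zeta$ are admissible, and $\ua^\pm=\ua(\xi\pm\zeta)$ give the same answers as $\ua$.

On $[1/2,3/2]$ let $F(z)=\Psi_{\ua}(y_*z)/(\eta_0y_*)$, and define $F_\pm$ from $\ua^\pm$ in the same way. By Eq.~\eqref{eq:slope}, all three have second derivative in $[-1,-1/40]$. Also $F=(F_++F_-)/2$. The maximizers of $F$ and $F_+$ are $z_n$ and $z'$. Since $|F_-'(z_n)|=|F_+'(z_n)|\le\epsilon_n$, the maximizer of $F_-$ is within $40\epsilon_n$ of $z_n$. So all three maximizers lie in $[3/4,5/4]$, and at $1/2$ and $3/2$ each function is at least $1/1280$ below its maximum. Moreover,
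\[
2\max F=F_+(z_n)+F_-(z_n)\le\max F_+-\epsilon_n^2/320+\max F_- .
\]
Hence one of $\max F_\pm$ exceeds $\max F$ by at least $\epsilon_n^2/640$. Let $\ua'$ be the corresponding vector, and let $W=[y_*/2,3y_*/2]$. We have $\eta_0y_*\ge100^{-n-1}$ and $\epsilon_n\ge\exp(-K_52^n)$. So (a) and (b) hold when $K$ is a sufficiently large absolute constant.
\end{proof}

\end{document}
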